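# Mixtures of stochastic differential equations with random effects: the smallest error attainable when clustering by covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trajectories of a scalar stochastic differential equation are observed continuously on a fixed interval $[0,T]$. The drift is linear in a vector of random effects whose law is a Gaussian mixture. We ask how accurately the cluster of a trajectory can be recovered when the dimension, the drift functions and the covariance matrices are chosen in the most favourable way. The diffusion coefficient is smooth, Lipschitz, bounded and bounded away from zero, and the mean drifts obey a fixed linear growth bound. The covariance of the normalized random drift at states $x,y$ is at most $(S/T)\min(1,|x-y|^{-\alpha})$ in absolute value, and $S\to\infty$. For $\alpha>1$ and any fixed number of clusters, the smallest Bayes error is $2^{-(\kappa+o(1))S/\log S}$, with $\kappa=(2\alpha-1)/(2\alpha-2)$. It is exponentially small in $S$ if and only if $\alpha\le1$. For $\alpha<1$ and two clusters, we find the exact exponent. The lower bounds hold for every classification rule and every number of individuals.

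**Key Words:** mixed-effects models; stochastic differential equations; Bayes error; classification; local time; lower bound; mixture distribution

## 1 Introduction

A model-based clustering method makes two kinds of mistakes. Some come from estimating the parameters, and they disappear as the sample grows. The others come from the overlap of the clusters, and no algorithm can remove them. This paper concerns the second kind, for curves modeled by a stochastic differential equation (SDE) with random effects.

Delattre, Genon-Catalot and Samson (2016) proposed to cluster $N$ independent trajectories by means of the model

$$dX_i(t)=\big(\phi_i'b(X_i(t))+a(X_i(t))\big)dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad t\le T. \tag{1}$$

Individual $i$ has an unobserved label $Y_i$, equal to $\ell\in\{1,\dots,M\}$ with probability $\pi_\ell$. Given $Y_i=\ell$, the random effect $\phi_i$ has law $\mathcal N_d(\mu_\ell,\Omega_\ell)$. The pair $(Y_i,\phi_i)$ is independent of the Wiener process $W_i$. These authors compute the likelihood, prove a consistency theorem for $d=1$, and assign each individual to the cluster with the largest estimated posterior probability. They assess this rule by simulation, on clusters with different means.

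The model also lets clusters differ through the $\Omega_\ell$, and it puts no limit on $d$. For Gaussian functional data, high dimension can make classification perfect (Delaigle and Hall, 2012; Berrendero *et al.*, 2018). For centered Gaussian signals of energy $S$ in white noise, a well-chosen dimension gives an error exponentially small in $S$ (Pierce, 1958; Kennedy, 1969). It is therefore natural to ask how far the classification in (1) can be improved by enriching the random effects.

Later work on (1) has dealt with parameter estimation (Maitra and Bhattacharya, 2016). Kusano and Uchida (2026) cluster diffusions by their volatility. The literature on supervised classification of diffusion paths studies the excess risk over the Bayes rule, with one deterministic drift per class (Cadre, 2013; Denis *et al.*, 2020; Ella-Mintsa, 2026; Meng and Reiß, 2026). We know of no earlier result on the smallest Bayes error in (1).

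We determine it on the logarithmic scale, under a bound on the covariance of the random drift, as the signal-to-noise ratio $S$ tends to infinity. The mean drifts are not allowed to grow with $S$. If correlations between states decay like $|x-y|^{-\alpha}$ with $\alpha>1$, the exponential rate of the Gaussian case is out of reach in every dimension. The best exponent is then an explicit constant times $S/\log S$. The exponential rate returns exactly when $\alpha\le1$.

The logarithm has a simple origin. A centered random effect is used efficiently only when its variance, multiplied by the time during which it acts, is of order one. In (1), this time depends on the trajectory. At a negligible cost in probability, the trajectory can spread its time over few or many regions of the state space. The available variance must therefore be shared among about $\log S$ scales.

Section 2 sets out the assumptions and notations, and Section 3 states the two theorems. Section 4 gives the steps of the lower bound, and Section 5 describes models that attain it. Section 6 concludes. All proofs are in the Appendix.

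## 2 Model, assumptions and notations

We fix $T$, $x_0$, $M\ge2$, proportions $\pi_\ell>0$, a constant $c_0\ge0$, an exponent $\alpha\in[0,\infty]$, and functions $a,\sigma$ such that:

**(A1)** $a$ is Lipschitz, $\sigma$ is positive and $C^2$, and $\sigma$, $1/\sigma$ and $\sigma'$ are bounded.

A *model* is a choice of $d$, of $b:\mathbb R\to\mathbb R^d$ and of $(\mu_\ell,\Omega_\ell)_{\ell\le M}$. Set

$$K_\ell(x,y)=\frac{b(x)'\Omega_\ell\, b(y)}{\sigma(x)\sigma(y)},\qquad \varrho(z)=\begin{cases}\min(1,z^{-\alpha}),&\alpha<\infty,\\ \min(1,e^{1-z}),&\alpha=\infty.\end{cases}$$

For $s>0$, let $\mathcal M(s)$ be the set of models satisfying, for all $\ell,x,y$:

**(A2)** $b$ is Lipschitz, $\Omega_\ell$ is invertible, and $\int_0^T (bb'/\sigma^2)(X(t))dt$ is a.s. invertible.

**(A3)** $|\mu_\ell'b(x)|\le c_0(1+|x|)$.

**(A4)** $|K_\ell(x,y)|\le s^2\varrho(|x-y|)$.

These models satisfy (H1)–(H3) of Delattre *et al.* (2016), and $b$ is bounded. For $\alpha=0$, (A4) only bounds the variance of the drift. The signal-to-noise ratio is $S=Ts^2$.

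Let $Q_\ell$ be the law of a trajectory of cluster $\ell$. Let $\mathcal R=\inf_{\hat Y}\mathbb P(\hat Y(X)\ne Y)$ be the Bayes error, and set

$$\mathcal R^*(s)=\inf_{\mathcal M(s)}\mathcal R .$$

With $O_{\ell k}=\int dQ_\ell\wedge dQ_k=\inf_B\{Q_\ell(B)+Q_k(B^c)\}$, we have

$$\min(\pi_1,\pi_2)\,O_{12}\le\mathcal R\le\sum_{\ell<k}O_{\ell k}. \tag{2}$$

**Reduction to $\sigma=1$.** The map $x\mapsto\int_{x_0}^x dz/\sigma(z)$ is bi-Lipschitz. It turns (1) into an equation with unit diffusion coefficient, in which $b$ becomes $b/\sigma$ and $a$ becomes $a/\sigma-\sigma'/2$. The image of $\mathcal M(s)$ lies between two classes of the same kind, with envelopes $\varrho(\cdot/r_0)$ for two fixed values of $r_0$. Brownian scaling brings $r_0$ to $1$ and preserves $S$. Except in Section 3, we thus take $\sigma=1$, $x_0=0$, and $a$ locally Lipschitz with linear growth.

**Likelihood.** Let $P_\varphi$ be the law of $X$ when $\phi=\varphi$, and let $E_0$ be the expectation under $P_0$. Put

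$$U_t=\int_0^tb(X)\,(dX-a(X)dt),\qquad V_t=\int_0^t(bb')(X)\,dt .$$

If $L(x)$ is the occupation density of $X$ on $[0,T]$, then $V_T=V[L]$, where $V[g]=\int (bb')(x)g(x)dx$. For $\Omega\succeq0$, possibly singular, the law $Q_\Omega=\int P_\varphi\,\mathcal N(0,\Omega)(d\varphi)$ has $P_0$-density $\lambda(U_T,V_T;\Omega)$, where (Delattre *et al.*, 2013, 2016)

$$\lambda(U,V;\Omega)=\int e^{\varphi'U-\frac12\varphi'V\varphi}\mathcal N(0,\Omega)(d\varphi)=\frac{\exp\big(\frac12U'\Omega(I+V\Omega)^{-1}U\big)}{\sqrt{\det(I+V\Omega)}} . \tag{3}$$

**The Gaussian case.** Let $V\succeq0$ be deterministic and $A_\ell=V^{1/2}\Omega_\ell V^{1/2}$. The function $\zeta\mapsto\lambda(V^{1/2}\zeta,V;\Omega_\ell)$ is the density of $\mathcal N(0,I+A_\ell)$ with respect to $\mathcal N(0,I)$. Hence, for $U\sim\mathcal N(0,V)$ and $u\in[0,1]$, the mean of $\lambda(U,V;\Omega_1)^{1-u}\lambda(U,V;\Omega_2)^u$ is $e^{-C(u)}$, where

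$$2C(u)=\log\det\big(I+uA_1+(1-u)A_2\big)-u\log\det(I+A_1)-(1-u)\log\det(I+A_2). \tag{4}$$

We write $C_g$ when $V=V[g]$. In that case $\operatorname{tr}A_\ell\le s^2\int g$.

For $B_1,B_2\succeq0$, one has

$$\det(I+B_1)\le\det(I+B_1+B_2)\le\det(I+B_1)\det(I+B_2). \tag{5}$$

Therefore

$$C(u)\le\operatorname{tr}\psi_u(A_1)+\operatorname{tr}\psi_{1-u}(A_2),\qquad \psi_u(x)=\tfrac12\big[\log(1+ux)-u\log(1+x)\big], \tag{6}$$

with equality if $A_1A_2=0$. Since $\psi_u'(x)=u(1-u)x/[2(1+x)(1+ux)]$, the function $\psi_u$ is nondecreasing, and an integration by parts gives

$$\int_0^\infty\psi_u(x)\,\frac{dx}{x^2}=\frac u2\log\frac1u . \tag{7}$$

Also, $0\le\psi_u(x)\le x/2$ and $|\partial_u\psi_u(x)|\le x/2$.

## 3 The smallest classification error

**Theorem 1.** *Assume (A1) and $1<\alpha\le\infty$. Let $\kappa=(2\alpha-1)/(2\alpha-2)$, with $\kappa=1$ if $\alpha=\infty$. For every fixed $M\ge2$, as $s\to\infty$,*

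$$-\log\mathcal R^*(s)\ \sim\ \kappa\,\log 2\ \frac{S}{\log S}.$$

Define

$$\gamma=\sup_{0<u<1,\ x,y>0}\Big\{\frac{\psi_u(x)}x+\frac{\psi_{1-u}(y)}y\Big\}.$$

**Theorem 2.** *Assume (A1) and $0\le\alpha\le1$. For every fixed $M\ge2$,*

$$0<\liminf_{s\to\infty}\frac{-\log\mathcal R^*(s)}S\le\limsup_{s\to\infty}\frac{-\log\mathcal R^*(s)}S\le\gamma .$$

*If $\alpha<1$ and $M=2$, then $-\log\mathcal R^*(s)\sim\gamma S$.*

Numerically, $\gamma\approx0.0744$, with $u=1/2$ and $x=y\approx3.07$. This value is not used below. It is the optimum diversity exponent of Pierce (1958) and Kennedy (1969).

For a given model, the other trajectories are independent of $(X_1,Y_1)$. So every rule based on $X_1,\dots,X_N$ misclassifies the first individual with probability at least $\mathcal R$, for every $N$. Label switching does not help. By conditioning on $Y_2=1$, any procedure decides wrongly whether $Y_1=Y_2$ with probability at least $\pi_1\min(\pi_1,\pi_2)O_{12}$, and our lower bounds are bounds on $O_{12}$.

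Conversely, the excess error of the rule of Delattre *et al.* (2016) is at most twice the expected largest error in the estimated posterior probabilities. In a fixed model, its error therefore tends to $\mathcal R$ whenever the parameter estimator is consistent. Thus $\mathcal R^*(s)$ measures how far this rule can be improved by any choice of model.

## 4 Lower bound

For centered clusters, (3) and $\operatorname{tr}(V_T\Omega_\ell)\le S$ give the elementary bound $O_{12}\ge(1+S/d)^{-d/2}\ge e^{-S/2}$. This shows that $d$ must grow with $S$, but it gives neither the logarithm nor the constants.

The results of this section do not use the invertibility of $V_T$. They therefore also cover locally supported bases, such as B-splines. The first one compares the diffusion with a Gaussian problem.

**Proposition 1.** *Let $\Omega_1,\Omega_2\succeq0$, let $g\ge0$ be bounded with compact support, and let $0<\eta<1/4$ and $\Gamma\ge\max_uC_g(u)$. There exist $u\in[0,1]$ and a matrix $\Sigma$ with $0\preceq\Sigma\preceq(1-u)\Omega_1+u\Omega_2$ such that*

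$$\int_{\{L\le g\}}dQ_{\Omega_1}\wedge dQ_{\Omega_2}\ \ge\ e^{-(1+5\eta)\Gamma}\Big(Q_\Sigma(L\le g)-2e^{-\eta^4\Gamma/16}\Big).$$

Next, we show that a large family of profiles $g$ can be imposed at a negligible cost. Fix $0<\varepsilon<1/2$ and $0<\eta<1/20$. A *staircase* is a function $g=\sum_{j=-1}^{m-1}g_j\mathbf 1_{[jw,(j+1)w)}$, with $m\ge1$ and $w\ge1$, such that

$$mw\le s^{1-2\varepsilon},\qquad \frac1s\le g_{-1}\le\min(w,g_0,\dots,g_{m-1}),\qquad (1-15\eta)\,w\sum_{j\ge0}g_j\ge T,\qquad \int g\le6T .$$

**Proposition 2.** *There is $s_0$, depending only on $\varepsilon$, $\eta$ and the fixed quantities, with the following property. For $s\ge s_0$, every model in $\mathcal M(s)$ and every staircase $g$,*

$$O_{12}\ge e^{-(1+6\eta)\Gamma},\qquad\text{where }\ \Gamma=\max\Big(\max_uC_g(u),\ \frac{s^2}{\log^2s}\Big).$$

It remains to find a staircase on which the model is inefficient. We choose its steps at random, giving the same expected time to every scale. Put $T_1=T/(1-16\eta)$ and $\rho=1/(2\alpha-1)$, so that $\kappa=1/(1-\rho)$.

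**Proposition 3.** *Let $1<\alpha<\infty$ and $7\varepsilon<1-\rho$. For $s$ large, every model in $\mathcal M(s)$ admits a staircase $g$ with*

$$\max_uC_g(u)\le(1+o(1))\,\frac{T_1s^2\log2}{2(1-\rho-7\varepsilon)\log s},$$

*where $o(1)$ is uniform over $\mathcal M(s)$.*

The factor $\log 2$ is the maximum of the binary entropy, which arises when (6) is averaged over scales by means of (7). A matrix form of this averaging appears in the work of Virosztek (2021) on the quantum Jensen–Shannon divergence.

## 5 Models attaining the bound

Let $r\ge1$ be an integer. Cut $\mathbb R$ into blocks $I_j=[(j-\frac12)r,(j+\frac12)r)$, and each block into $r$ unit cells. Each cluster receives its own random effects in each block. All cells of a block use the same effects, but along nearly orthogonal directions. In this way information accumulates over the block, while the correlation between cells stays small.

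A list $v=(v_1,\dots,v_D)$ of positive numbers is *$r$-admissible* if there are symmetric, finitely supported laws $\nu_1,\dots,\nu_r$ on $\{\beta\in\mathbb R^D:|\beta|\le s\}$, all with covariance $\operatorname{diag}(v)$, such that

$$|\beta'\tilde\beta|\le s^2\varrho(r)\quad\text{whenever }\beta\in\operatorname{supp}\nu_i,\ \tilde\beta\in\operatorname{supp}\nu_k,\ i\ne k .$$

**Proposition 4.** *(i) A list with $\sum v_k\le s^2$ is $r$-admissible if $r=1$, or if*

$$s^4\varrho(r)^2>4\log(2rD)\sum_kv_k^2 . \tag{8}$$

*(ii) Let $v,\tilde v$ be $r$-admissible and $0<u<1$. If $M>2$, assume $v=\tilde v$ and $u=1/2$. Let $t_j$ be the time spent by $X$ in $I_j$. Then*

$$\mathcal R^*(s)\le M^2\,E_0\exp\Big(-\sum_j\Psi(t_j)\Big),\qquad\Psi(t)=\sum_k\psi_u(tv_k)+\sum_k\psi_{1-u}(t\tilde v_k).$$

For Theorem 1, we take $v_k$ proportional to $1/k$, which gives each scale the same share of the variance. For Theorem 2, a single scale suffices, because one block can be made too wide for the trajectory to leave cheaply.

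## 6 Concluding remarks

The logarithmic loss in Theorem 1 is due to the dependence of $b$ on the state. If $b$ were a function of time, $V_T$ would be deterministic. One could then cut $[0,T]$ into intervals of length at most one, each with its own effects, and (6) would give an exponentially small error for every $\alpha$.

We have not identified the constant in Theorem 2 when $\alpha=1$ or $M>2$. The models of Section 5 have a large dimension and rapidly oscillating drift functions, and we do not quantify the number of individuals needed to estimate them. Diffusion coefficients that vanish, as in the square-root model, are not covered.

## References

Alltop, W. (1980). Complex sequences with low periodic correlations. *IEEE Trans. Inform. Theory* **26**, 350–354.

Berrendero, J., Cuevas, A. and Torrecilla, J. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* **113**, 1210–1218.

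Cadre, B. (2013). Supervised classification of diffusion paths. *Math. Methods Statist.* **22**, 213–225.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* **74**, 267–286.

Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. *Scand. J. Statist.* **40**, 322–343.

Delattre, M., Genon-Catalot, V. and Samson, A. (2016). Mixtures of stochastic differential equations with random effects: application to data clustering. *J. Statist. Plann. Inference* **173**, 109–124.

Denis, C., Dion, C. and Martinez, M. (2020). Consistent procedures for multiclass classification of discrete diffusion paths. *Scand. J. Statist.* **47**, 516–554.

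Ella-Mintsa, E. (2026). Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. *arXiv:2603.00827*.

Kennedy, R. (1969). *Fading Dispersive Communication Channels*. Wiley.

Kusano, S. and Uchida, M. (2026). Model-based clustering of diffusion processes with constant volatility coefficients using high-frequency data. *arXiv:2610.37514*.

Maitra, T. and Bhattacharya, S. (2016). On classical and Bayesian asymptotics in stochastic differential equations with random effects having mixture normal distributions. *arXiv:1605.03333*.

Meng, S. and Reiß, M. (2026). Fast rates for the classification of Ornstein-Uhlenbeck paths. *arXiv:2610.39726*.

Pierce, J. (1958). Theoretical diversity improvement in frequency-shift keying. *Proc. IRE* **46**, 903–910.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

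Virosztek, D. (2021). The metric property of the quantum Jensen–Shannon divergence. *Adv. Math.* **380**, 107595.

## 7 Appendix

### 7.1 Proof of Proposition 1

*Completing the observation.* We add independent noise to a stopped martingale, as in the Dambis–Dubins–Schwarz theorem. Let $\bar V=V[g]$ and $\tau=\sup\{t\le T:V_t\preceq\bar V\}$. This is a stopping time, and $V_\tau\preceq\bar V$. The event $E=\{L\le g\}$ is contained in $\{\tau=T\}$, so its measurable subsets belong to $\mathcal F_\tau$.

Under $P_0$, take $\xi\sim\mathcal N(0,I)$ independent of $X$, and set $\bar U=U_\tau+(\bar V-V_\tau)^{1/2}\xi$. For every $\varphi$,

$$E_0\big[e^{\varphi'\bar U-\frac12\varphi'\bar V\varphi}\mid\mathcal F_\tau\big]=e^{\varphi'U_\tau-\frac12\varphi'V_\tau\varphi}=\frac{dP_\varphi}{dP_0}\Big|_{\mathcal F_\tau}.$$

Taking expectations shows that $\bar U\sim\mathcal N(0,\bar V)$. Integrating in $\varphi$ shows that $\bar\lambda_\Omega=\lambda(\bar U,\bar V;\Omega)$ satisfies $E_0[\bar\lambda_\Omega\mathbf 1_B]=Q_\Omega(B)$ for $B\in\mathcal F_\tau$. Writing $\bar\lambda_\ell=\bar\lambda_{\Omega_\ell}$, we get

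$$\int_EdQ_{\Omega_1}\wedge dQ_{\Omega_2}=\inf_{B\subset E}\{Q_{\Omega_1}(B)+Q_{\Omega_2}(E\setminus B)\}\ge E_0[(\bar\lambda_1\wedge\bar\lambda_2)\mathbf 1_E]. \tag{9}$$

*Tilting.* Write $C=C_g$, and let $u$ maximize $C$ on $[2\eta,1-2\eta]$. Following Chernoff (1952), let $\nu$ be the probability with density $e^{C(u)}\bar\lambda_1^{1-u}\bar\lambda_2^u$. Define $A$ by

$$(I+A)^{-1}=(1-u)(I+A_1)^{-1}+u(I+A_2)^{-1}.$$

Put $\bar\Omega=(1-u)\Omega_1+u\Omega_2$ and $G=\bar V^{1/2}\bar\Omega^{1/2}$. The inequality between harmonic and arithmetic means of matrices gives $0\preceq A\preceq GG'$. Hence $A=GDG'$ for some $0\preceq D\preceq I$.

The matrix $\Sigma=\bar\Omega^{1/2}D\bar\Omega^{1/2}$ satisfies $0\preceq\Sigma\preceq\bar\Omega$ and $\bar V^{1/2}\Sigma\bar V^{1/2}=A$. By the Gaussian form of $\lambda$ given before (4), the density of $\nu$ equals $\bar\lambda_\Sigma$. Thus $\nu(E)=Q_\Sigma(E)$.

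*Concentration.* If $z_j>0$ are the eigenvalues of $(I+A_2)^{-1}(I+A_1)$, then

$$-C''(t)=\frac12\sum_j\frac{(z_j-1)^2}{(tz_j+1-t)^2}.$$

Let $H=\frac12\sum_j(z_j-1)^2/(z_j+1)^2$. We have $-C''\ge H$ on $[0,1]$ and $C(0)=C(1)=0$, so $H\le8C(1/2)\le8\Gamma$. On $[\eta,1-\eta]$, it follows that $-C''\le H/\eta^2\le8\Gamma/\eta^2$.

Let $Z=\log(\bar\lambda_2/\bar\lambda_1)$. For $|t|\le\eta$,

$$\log E_\nu e^{t(Z+C'(u))}=C(u)+tC'(u)-C(u+t)\le4\Gamma t^2/\eta^2 .$$

Taking $t=\pm\eta^3/8$ gives $\nu(|Z+C'(u)|>\eta\Gamma)\le2e^{-\eta^4\Gamma/16}$.

Finally, $\bar\lambda_1\wedge\bar\lambda_2=\bar\lambda_1^{1-u}\bar\lambda_2^ue^{-h(Z)}$, where $h(z)=\max(uz,-(1-u)z)$ is 1-Lipschitz. We claim that $h(-C'(u))\le4\eta\Gamma$. At an interior maximum, $C'(u)=0$. If $u=2\eta$, concavity gives $0\le-C'(u)\le C(u)/(1-u)\le2\Gamma$, and the claim follows. The case $u=1-2\eta$ is symmetric.

So $h(Z)\le5\eta\Gamma$ outside an event of $\nu$-probability at most $2e^{-\eta^4\Gamma/16}$. Inserting this in (9) ends the proof. □

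### 7.2 Proof of Proposition 2

Put $R=mw$ and $E=\{L\le g\}$. On $E$, the trajectory stays in $[-R,R]$. All constants below are uniform in the model and in $g$.

*Step 1: removing the mean drift.* Let $Q_\ell^\circ$ be the law obtained from $Q_\ell$ by deleting the term $a+\mu_\ell'b$ from the drift. This term is $O(R)$ on $[-R-1,R+1]$. Choose $p>1$ with $p(1+5\eta)<1+6\eta$.

Given $\phi$, the Girsanov density that deletes this term, stopped on leaving $(-R-1,R+1)$, has $L^{p/(p-1)}$ norm at most $e^{O(R^2)}$. Hölder's inequality gives $Q_\ell(B)\ge Q^\circ_\ell(B)^pe^{-O(R^2)}$ for $B\subset E$. Hence

$$O_{12}\ge e^{-O(s^{2-4\varepsilon})}\Big(\frac12\int_EdQ_1^\circ\wedge dQ_2^\circ\Big)^p. \tag{10}$$

In the remaining steps, $a=0$ and $Q_\ell^\circ=Q_{\Omega_\ell}$.

*Step 2: flattening the potential.* Let $F(x)=\int_0^x\phi'b$ and $h=s^{-1-\varepsilon}$. For $\phi\sim\mathcal N(0,\Omega_\ell)$, let $\tilde\Omega_\ell$ be the conditional covariance of $\phi$ given the values $F(kh)$, $|k|\le R/h+1$. There are $n=O(s^{2-\varepsilon})$ such values. Thus $\tilde\Omega_\ell\preceq\Omega_\ell$, and the difference has rank at most $n$.

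By (5), whenever $\operatorname{tr}(V\Omega_\ell)\le6S$,

$$0\le\log\det(I+V\Omega_\ell)-\log\det(I+V\tilde\Omega_\ell)\le\Delta:=n\log(1+6S).$$

This applies to $V_T$ and to $V[g]$. The matrix $\Omega(I+V\Omega)^{-1}$ is nondecreasing in $\Omega$, since it equals $(\Omega^{-1}+V)^{-1}$ for invertible $\Omega$. Therefore (3) and (4) give

$$Q_{\Omega_\ell}\ge e^{-\Delta/2}Q_{\tilde\Omega_\ell},\qquad\tilde C_g\le C_g+\Delta/2, \tag{11}$$

where $\tilde C_g$ is computed from $\tilde\Omega_1,\tilde\Omega_2$.

Apply Proposition 1 to $\tilde\Omega_1,\tilde\Omega_2$ and $\Gamma+\Delta/2$, and let $\Sigma$ be the resulting matrix. For $\phi\sim\mathcal N(0,\Sigma)$, all the above values $F(kh)$ vanish, and $\phi'b(x)$ has variance at most $s^2$. So $\sup_{[-R,R]}|F|$ is at most the maximum of $n$ variables $\int_{kh}^{(k+1)h}|\phi'b|$. Each has $L^q$ norm at most $c_qs^{-\varepsilon}$. Markov's inequality with $q>2/\varepsilon$ gives, for $s$ large,

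$$\mathcal N(0,\Sigma)\Big(\sup_{[-R,R]}|F|\le\eta\Big)\ge\frac12 . \tag{12}$$

*Step 3: following the staircase.* Fix $\varphi$ with $|F|\le\eta$ on $[-R,R]$, and let $\theta(x)=\int_0^xe^{-2F}$ be the scale function. Until $X$ leaves $(-w,R)$, the process $\theta(X)$ is a time-changed Brownian motion. At the exit time, the occupation density of $X$ at $x$ is $e^{2F(x)}$ times that of the Brownian motion at $\theta(x)$.

We use the first Ray–Knight theorem (Revuz and Yor, 1999, Chapter XI). Stop a Brownian motion started at $0$ when it hits $\theta(R)$, and read its occupation density from right to left. On $[0,\theta(R)]$, it is distributed as $|Z|^2$, where $Z$ is a planar Brownian motion started at the origin. On the negative half-line, it continues as a squared Bessel process of dimension $0$.

Define a piecewise linear function $z$ on $[0,\theta(R)]$ as follows. On the image of $[jw,(j+1)w]$, it vanishes at both ends and equals $(1-3\eta)\sqrt{g_j}$ on the central fraction $1-\eta$. Its energy $\int\dot z^2$ is $O(\sum_jg_j/w)=O(1)$. Consider the event

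$$\sup|Z-(z,0)|\le\eta\sqrt{g_{-1}} .$$

By the Cameron–Martin formula and symmetry, its probability is at least $e^{-\frac12\int\dot z^2}$ times that of the centered ball. The latter is at least $e^{-O(R/g_{-1})}\ge e^{-O(s^{2-2\varepsilon})}$.

On this event, the squared Bessel process starts from some $y\le\eta^2g_{-1}$. Being a nonnegative martingale, it reaches $g_{-1}/2$ with probability at most $2\eta^2$. It survives beyond time $w/2$ with probability $1-e^{-y/w}\le\eta^2$.

Suppose that neither happens. Since $|\theta(-w)|>w/2$, the process $X$ leaves $(-w,R)$ at $R$. Its occupation density at that time is at most $e^{2\eta}g_{-1}/2\le g_{-1}$ on $[-w,0]$, and at most $e^{2\eta}(1-2\eta)^2g_j\le g_j$ on the step $j\ge0$. The exit time is the integral of this density, so it is at least

$$e^{-6\eta}(1-\eta)(1-4\eta)^2\,w\sum_{j\ge0}g_j\ \ge\ (1-15\eta)\,w\sum_{j\ge0}g_j\ \ge\ T .$$

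Hence $L\le g$. We have shown that $P_\varphi(E)\ge e^{-O(s^{2-2\varepsilon})}$.

*Step 4: conclusion.* By (12), $Q_\Sigma(E)\ge e^{-O(s^{2-2\varepsilon})}$. This dominates $e^{-\eta^4\Gamma/16}$, because $\Gamma\ge s^2/\log^2s$. Proposition 1 and (11) yield

$$\int_EdQ_1^\circ\wedge dQ_2^\circ\ge\exp\big(-(1+5\eta)\Gamma-O(s^{2-\varepsilon}\log s)\big).$$

The remainder is $o(\Gamma)$, and (10) gives the result. □

### 7.3 Proof of Proposition 3

Set

$$r=s^{\rho+3\varepsilon},\qquad w=s^{\rho+4\varepsilon},\qquad m=\lfloor s^{1-\rho-6\varepsilon}\rfloor,\qquad R=mw\sim s^{1-2\varepsilon},\qquad q=ms^{-\varepsilon}.$$

Let $\xi_0,\dots,\xi_{m-1}$ be independent, with density $\frac q{q-1}x^{-2}$ on $[1,q]$. Their mean is $\frac q{q-1}\log q$. Put $g_{-1}=T_1/(R\,\mathbb E\xi_0)$ and $g_j=g_{-1}\xi_j$ for $j\ge0$.

The sum $w\sum_{j\ge0}g_j$ has mean $T_1<5T$, and its terms are at most $T_1s^{-\varepsilon}$. Its variance is thus $O(s^{-\varepsilon})$. So $g$ is a staircase with probability tending to one.

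*Separating the steps.* Let $J_j=[jw,(j+1)w-r]$ and $g^\circ=\sum_{j\ge0}g_j\mathbf 1_{J_j}$. When $g$ is a staircase, $\int(g-g^\circ)=O(s^{-\varepsilon})$. By (5), replacing $g^\circ$ by $g$ increases each log-determinant in (4) by an amount between $0$ and $s^2\int(g-g^\circ)$. Hence

$$C_g\le C_{g^\circ}+O(s^{2-\varepsilon}). \tag{13}$$

*Removing their correlations.* Let $B_\ell$ be the finite-rank operator on $L^2(\mathbb R)$ with kernel $\sqrt{g^\circ(x)}K_\ell(x,y)\sqrt{g^\circ(y)}$. Formula (4) for $C_{g^\circ}$ holds with $B_\ell$ in place of $A_\ell$, since corresponding linear combinations have the same nonzero eigenvalues.

The block-diagonal part of $B_\ell$ is $D_\ell=\bigoplus_jg_jK_{\ell j}$, where $K_{\ell j}$ is the operator with kernel $K_\ell$ on $L^2(J_j)$. We have $K_{\ell j}\succeq0$ and $\operatorname{tr}K_{\ell j}\le s^2w$.

Let $B\succeq0$ have block-diagonal part $D$. The function $t\mapsto\log\det(I+D+t(B-D))$ has derivative zero at $t=0$. On $[0,1]$, its second derivative lies between $-\|B-D\|_{HS}^2$ and $0$. Thus

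$$0\le\log\det(I+D)-\log\det(I+B)\le\tfrac12\|B-D\|^2_{HS}.$$

Applying this to the three terms of (4), and then using (6), we obtain

$$C_{g^\circ}(u)\le\Xi(u)+\sum_{\ell=1,2}\|B_\ell-D_\ell\|_{HS}^2,\qquad \Xi(u)=\sum_{j\ge0}\big[\operatorname{tr}\psi_u(g_jK_{1j})+\operatorname{tr}\psi_{1-u}(g_jK_{2j})\big]. \tag{14}$$

The $g_j$ are independent with mean $T_1/R$, and distinct $J_j$ are at least $r$ apart. By (A4) and $r^{2\alpha-1}\ge s^{1+3\varepsilon}$,

$$\mathbb E\|B_\ell-D_\ell\|^2_{HS}=\frac{T_1^2}{R^2}\sum_{i\ne j}\iint_{J_i\times J_j}K_\ell^2\ \le\ \frac{2T_1^2s^4}{R}\int_r^\infty z^{-2\alpha}dz=O(s^{2-\varepsilon}).$$

So the Hilbert–Schmidt terms in (14) are at most $s^{2-\varepsilon/2}$ with probability tending to one.

*Averaging over scales.* For an eigenvalue $y$ of $K_{\ell j}$, (7) gives

$$\mathbb E\,\psi_u(g_jy)\le\frac q{q-1}\,g_{-1}\,y\,\frac u2\log\frac1u=\frac{T_1y}{R\log q}\cdot\frac u2\log\frac1u .$$

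Summing over the eigenvalues and over $j$,

$$\mathbb E\,\Xi(u)\le\frac{T_1s^2}{2\log q}\Big[u\log\frac1u+(1-u)\log\frac1{1-u}\Big]\le\frac{T_1s^2\log2}{2\log q}.$$

The summands of $\Xi(u)$ are independent and lie in $[0,T_1s^{2-\varepsilon}]$, so $\operatorname{Var}\Xi(u)=O(s^{4-\varepsilon})$. When $g$ is a staircase, $\Xi$ is $6S$-Lipschitz in $u$. Chebyshev's inequality on a grid of mesh $1/\log^2s$ shows that, with probability tending to one,

$$\max_u\Xi(u)\le\frac{T_1s^2\log2}{2\log q}+O\Big(\frac{s^2}{\log^2s}\Big).$$

All these estimates are uniform in the model, and some realization of $g$ satisfies them simultaneously. Since $\log q\sim(1-\rho-7\varepsilon)\log s$, the result follows from (13) and (14). □

### 7.4 Proof of Proposition 4

(i) Let $(H_{kj})$ be a Hadamard matrix whose order is a power of two in $[D,2D)$. Let $\epsilon_{ik}$ be independent random signs. Take $\nu_i$ uniform on the vectors $\pm(\sqrt{v_k}\,\epsilon_{ik}H_{kj})_{k\le D}$, indexed by the sign and the column $j$. These vectors have norm at most $s$, and $\nu_i$ has covariance $\operatorname{diag}(v)$. This settles the case $r=1$.

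A scalar product between vectors of two different laws is a sum $\sum_k\pm v_k$ with independent signs. Up to sign, there are at most $2r^2D^2$ such products. By Hoeffding's inequality, the probability that one of them exceeds $s^2\varrho(r)$ in absolute value is at most

$$4r^2D^2\exp\Big(-\frac{s^4\varrho(r)^2}{2\sum_k v_k^2}\Big).$$

This is less than one under (8).

(ii) *The model.* Give the list $v$ to cluster 1 and the list $\tilde v$ to the other clusters. Denote the associated laws by $\nu_{\ell i}$. For $i\le r$, let $(\beta_{1i},\dots,\beta_{Mi})$ be a 1-periodic step function whose distribution over a period is $\bigotimes_\ell\nu_{\ell i}$.

Fix integers $J$ and $n$. The vector $b(x)$ has one group of coordinates for each pair $(j,\ell)$ with $|j|\le J$ and $\ell\le M$. This group equals $\beta_{\ell i}(nx)$ on the $i$-th cell of $I_j$, and vanishes outside $I_j$. Let $\mu_\ell=0$, and let $\Omega_\ell$ be the projection on the groups $(j,\ell)$, $|j|\le J$.

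Then $|K_\ell|\le s^2$ within a cell, $|K_\ell|\le s^2\varrho(r)$ between cells of one block, and $K_\ell=0$ between blocks. So (A3) and (A4) hold. Since $b$ is bounded, (3) defines probability densities $\lambda_\ell$ with respect to $P_0$, which does not depend on $b$. We restore (A2) at the end.

*The limit $n\to\infty$.* By the occupation formula and periodic averaging, $P_0$-a.s., $\int_0^tb(X)dt\to0$ for all $t$, and $V_T\to V_\infty$. Here $V_\infty$ is diagonal, with entries $t_jv_k$ or $t_j\tilde v_k$.

Let $z\in\mathbb R^d$ and let $f$ be a deterministic step function. The exponential martingale of $\mathrm i(z'U_t+\int_0^tf\,dW)$ is bounded uniformly in $n$ and has mean one. Hence

$$E_0\big[e^{\mathrm iz'U_T+\frac12z'V_\infty z}\,G\big]\to E_0G$$

for $G=\exp(\mathrm i\int_0^T f\,dW)$. By density, this extends to every integrable function $G$ of $W$. Therefore $(U_T,V_T)$ converges in law to $(V_\infty^{1/2}\xi,V_\infty)$, with $\xi$ standard Gaussian and independent of $X$.

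The $\lambda_\ell$ thus converge jointly in law. They and their limits are nonnegative with mean one, so they are uniformly integrable. Use $x\wedge y\le x^{1-u}y^u$, condition on $X$ in the limit, and apply the equality case of (6). For $\ell<k$, this gives

$$\limsup_{n\to\infty}O_{\ell k}\le E_0\exp\Big(-\sum_{|j|\le J}\Psi(t_j)\Big).$$

*Restoring (A2).* Fix $J$ and $n$. Multiply $b$ by a Lipschitz function $\chi$ with values in $[0,1]$, which vanishes near $0$ and near the jumps of $b$. This preserves (A4).

Let $e$ be Lipschitz with compact support, and equal to $(1,x,\dots,x^{d-1})'$ near $0$. Replace $\chi b$ by $(1-\delta)\chi b+\delta_1e$, and $\Omega_\ell$ by $\Omega_\ell+\delta_1I$. As $\varrho$ is bounded below on compact sets, (A4) still holds if $\delta_1>0$ is small enough given $\delta$. The range of $X$ is a nondegenerate interval containing $0$, so $V_T$ is invertible. The new model belongs to $\mathcal M(s)$.

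As $\chi\to1$ a.e. and $\delta,\delta_1\to0$, the pair $(U_T,V_T)$ converges in $P_0$-probability. By Scheffé's lemma, the laws $Q_\ell$ converge in total variation. It remains to use (2), and to let $n\to\infty$ and then $J\to\infty$. □

### 7.5 Proof of Theorem 1

*Lower bound on the error.* For $\alpha<\infty$, combine (2) with Propositions 2 and 3, use $\log S\sim2\log s$, and let $\varepsilon,\eta\to0$. This gives

$$\limsup_{s\to\infty}\frac{-\log\mathcal R^*(s)}{S/\log S}\le\frac{\log2}{1-\rho}=\kappa\log2 .$$

The exponential envelope is dominated by a rescaling of each polynomial envelope. By the scaling of Section 2, the case $\alpha=\infty$ follows on letting $\alpha\to\infty$.

*Upper bound on the error.* Under $P_0$, Gronwall's lemma gives $\sup|X|\le c(1+\sup|W|)$. So there is $c_1>0$ such that, for $z$ large,

$$P_0\big(\sup_{t\le T}|X(t)|\ge z\big)\le e^{-c_1z^2}. \tag{15}$$

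Fix $0<\varepsilon<1$ and put $\rho_1=(1-\varepsilon)\rho$, with $\rho=0$ if $\alpha=\infty$. Set

$$r=\lceil s^{\rho_1}\rceil,\qquad k_0=\Big\lceil\frac{sr}{\log^3s}\Big\rceil,\qquad k_1=\lceil s^2\rceil,\qquad v_k=\frac{c_s}k\quad(k_0\le k\le k_1),$$

where $c_s$ is chosen so that $\sum v_k=s^2$. Then $c_s\sim s^2/((1-\rho_1)\log s)$.

This list is $r$-admissible for $s$ large. Indeed, $r=1$ if $\alpha=\infty$. Otherwise $\sum v_k^2\le2s^4/k_0$, and $k_0r^{-2\alpha}$ is of order $s^\varepsilon/\log^3s$, so (8) holds.

Apply Proposition 4 with $\tilde v=v$ and $u=1/2$. Since $\psi_{1/2}$ is nondecreasing,

$$\Psi(t)\ge2\int_{k_0}^{k_1}\psi_{1/2}(c_st/y)\,dy=2c_st\int_{c_st/k_1}^{c_st/k_0}\psi_{1/2}(x)\frac{dx}{x^2}.$$

Let $t_*=r/(s\log s)$. Uniformly for $t\in[t_*,T]$, the limits of the last integral tend to $0$ and $\infty$. By (7), $\Psi(t)\ge(1-o(1))\frac12c_st\log2$ on this interval.

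On $\{\sup|X|<s\}$, at most $2s/r+2$ blocks are visited. The blocks with $t_j<t_*$ then account for a total time $O(1/\log s)$. Consequently, on this event,

$$\sum_j\Psi(t_j)\ge(1-o(1))\,\frac{c_sT\log2}2=(1-o(1))\,\frac{S\log2}{(1-\rho_1)\log S}.$$

By (15), the complementary event has negligible probability. Letting $\varepsilon\to0$ completes the proof. □

### 7.6 Proof of Theorem 2

*Lower bound on the error.* Take $m=1$, $w=1+T_1$, $g_0=T_1/w$ and $g_{-1}=\eta g_0$. This is a staircase for $s$ large. By (6),

$$C_g(u)\le\gamma s^2\int g=\gamma(1+\eta)T_1s^2 .$$

Apply Proposition 2 and (2), and let $\eta\to0$.

*The case $\alpha<1$, $M=2$.* Fix $u\in(0,1)$ and $x,y>0$. Let $v$ and $\tilde v$ be constant lists with sum $s^2$, of lengths $\lceil S/x\rceil$ and $\lceil S/y\rceil$. Their sums of squares are $O(s^2)$. Since $\alpha<1$, condition (8) holds for $r=\lceil s\log s\rceil$ and $s$ large.

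By (15), the trajectory leaves $I_0$ with probability at most $e^{-c_1r^2/4}$, which is negligible. Otherwise $t_0=T$, and

$$\Psi(T)\sim S\Big(\frac{\psi_u(x)}x+\frac{\psi_{1-u}(y)}y\Big).$$

Apply Proposition 4 and take the supremum over $u,x,y$.

*Positivity of the lower limit.* The class $\mathcal M(s)$ shrinks as $\alpha$ increases from $0$ to $1$, so it suffices to treat $\alpha=1$. Random signs lose a logarithm here, and we use instead the classical quadratic phase sequences (see Alltop, 1980).

Let $p\in[s^2,2s^2]$ be an odd prime and $r=\lfloor s\rfloor$. Identify $\mathbb R^{2p}$ with $\mathbb C^p$. For $1\le n\le r$, let $\nu_n$ be uniform on the vectors

$$\frac{s\,\omega}{\sqrt p}\Big(e^{2\pi\mathrm i(nk^2+jk)/p}\Big)_{0\le k<p},\qquad 0\le j<p,\quad\omega\in\{\pm1,\pm\mathrm i\}.$$

These are the vectors of a real orthonormal basis, multiplied by $\pm s$. So $\nu_n$ has covariance $(s^2/2p)I$. Quadratic Gauss sums have modulus $\sqrt p$, so scalar products between vectors of different laws are at most $s^2/\sqrt p\le s^2/r$ in absolute value. The constant list of length $2p$ and sum $s^2$ is therefore $r$-admissible.

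With $u=1/2$, we have

$$\Psi(T)=4p\,\psi_{1/2}\big(S/(2p)\big)\ge4s^2\psi_{1/2}(T/4).$$

Proposition 4 and (15) give, for $s$ large,

$$\mathcal R^*(s)\le M^2\big(e^{-4s^2\psi_{1/2}(T/4)}+e^{-c_1r^2/4}\big),$$

which is exponentially small in $S$. □
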